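\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Sparse Self-Concordant Barrier for Solving\\ Linear Programs and Optimal Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solvable linear program (LP) with $r$ equality constraints and $N\gg r$ nonnegative variables has a solution with at most $r$ nonzero entries, yet its usual central path is fully dense. Smoothing Newton methods based on the Huber function exploit this sparsity in practice, but they were proposed without a bound on the number of iterations or of nonzeros. This paper shows that both can be bounded at once, for every LP. We construct a self-concordant barrier for the dual polyhedron whose parameter is $O(r\log^4N)$ and which, on each of its Dikin ellipsoids, depends on only $O(r\log^4N)$ of the $N$ constraints. Both bounds are optimal up to the logarithmic factors. In particular, for every right-hand side, every primal point of the central path has $O(r\log^4N)$ nonzero entries, and no nondegeneracy is required. The barrier applies a Huber-type function to randomly rescaled leverage scores. It leads to a column generation method that takes $O(\sqrt r\log^3N)$ Newton steps per digit of accuracy and never stores more than $O(r\log^4N)$ columns. We specialize the method to discrete optimal transport and to Wasserstein barycenters with fixed supports.
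\end{abstract}

\section{Introduction}\label{sec:intro}

We study the linear programming (LP) problem
\begin{equation}\label{eq:P}
\min_{x\in\R^N}\ \langle c,x\rangle\quad\mathrm{s.t.}\quad Ax=d,\ x\ge0,
\end{equation}
where $A\in\R^{r\times N}$ has rank $r$, and $N$ is typically far larger than $r$. Its dual is
\begin{equation}\label{eq:D}
\max_{y\in\R^r}\ \langle d,y\rangle\quad\mathrm{s.t.}\quad z(y):=c-A^\top y\ge0,
\end{equation}
and the optimal pairs are the solutions of the KKT system
\begin{equation}\label{eq:KKT}
Ax=d,\qquad A^\top y+z=c,\qquad x\ge0,\quad z\ge0,\quad x_iz_i=0\quad(i=1,\dots,N).
\end{equation}
Our motivating example is the discrete optimal transport (OT) problem between distributions with $m$ and $n$ atoms, for which $r=m+n-1$ and $N=mn$. The Wasserstein barycenter (WB) problem with fixed supports has a similar shape. A basic solution of \eqref{eq:P} uses at most $r$ variables, so in these problems almost all variables end up being zero.

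An interior point method (IPM) replaces the last condition in \eqref{eq:KKT} by $x_iz_i=\mu$. Self-concordance \cite{NN} then guarantees $O(\sqrt N)$ Newton steps per digit of accuracy, but all $N$ variables stay positive and all $N$ columns enter every Newton system. Hou, Liang and Toh \cite{HLT} asked how a Newton-type method for \eqref{eq:KKT} can take advantage of the sparsity of the solution. They smooth the complementarity condition with the Huber function, which vanishes on the whole negative axis, so that most columns drop out of the Newton system. Their method performs very well on large OT and WB problems. Their analysis shows that accumulation points are optimal, and that convergence is superlinear under a nonsingularity condition. It bounds neither the number of iterations nor the number of columns in use. Indeed, for an OT problem with zero costs and uniform marginals, a method that treats all entries alike keeps all of them equal when it is started symmetrically.

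Each of the two goals has been reached separately. Lee and Sidford \cite{LS} used Lewis weights to obtain a computable barrier with parameter $r\,\mathrm{polylog}\,N$, and a method with $\widetilde O(\sqrt r)$ steps per digit. All their weights are positive. The Newton matrices of such methods can be approximated by sampling \cite{BLSS}, but the central path and the iterates remain dense. In the other direction, Vaidya's cutting plane method \cite{Vaidya} keeps only $O(r)$ columns, at the price of $\widetilde O(r)$ steps per digit. IPMs have also been combined with column generation and constraint reduction \cite{Ye,TAW}, with good practical results for OT \cite{ZG,SZDD}. We know of no analysis of these schemes that gives both $\widetilde O(r)$ columns and $\widetilde O(\sqrt r)$ steps. Polynomial complexity has recently been proved for a smoothing Newton method \cite{DDLZ}, with a smoothing derived from the logarithmic barrier.

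Memory can also be saved by representing dense iterates implicitly. Liu, Song, Zhang, Zhang and Zhou \cite{LSZZZ} solve general LPs with $\widetilde O(\sqrt r)$ passes over the data per digit and $\widetilde O(r^2)$ memory. For bipartite matching they use $\widetilde O(\sqrt N)$ passes and $\widetilde O(r)$ memory. Van den Brand, Song and Weng \cite{BSW} compute capacitated minimum cost flows on $r$ nodes with $\widetilde O(\sqrt r)$ passes and $\widetilde O(r^{3/2})$ memory.

The question behind this paper is therefore the following. \emph{Is a dense central path the price of self-concordance?} We show that it is not, for any LP. Our main result, Theorem~\ref{thm:barrier}, gives a self-concordant barrier for \eqref{eq:D} with parameter $O(r\log^4N)$ that is \emph{locally sparse}. This means that at every interior point there is a set of $O(r\log^4N)$ constraints such that deleting all other constraints leaves the barrier unchanged on the whole Dikin ellipsoid. Hence its gradient and Hessian involve only these columns, and the primal central path is exactly sparse from beginning to end. Theorem~\ref{thm:alg} turns the barrier into a column generation method with an explicit pricing rule. The method takes $O(\sqrt r\log^3N)$ Newton steps per digit, makes one pass over the columns per step, and stores $O(r\log^4N)$ columns. For every LP with a bounded number of nonzeros per column, and for the WB problem, this reduces the memory bound of \cite{LSZZZ} from quadratic to nearly linear in $r$.

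The construction combines three existing ideas. From \cite{LS} we take the use of a regularized John ellipsoid to define a barrier. From \cite{HLT} we take the principle that the smoothing function should vanish on a half-line. From randomized geometric algorithms we take nested random samples and the $\epsilon$-net argument \cite{HW,Clarkson,Pugh}. Two points are new. The first is that self-concordance survives the threshold, although weights near the threshold change at unbounded relative speed. The second is that one random choice gives sparsity at all points simultaneously. The ellipsoids involved have about $r^2/2$ degrees of freedom, so the usual counting argument would only give $\widetilde O(r^2)$ columns, which says nothing for OT. We use spectral sparsification \cite{BSS}, in the analysis only, to reduce this to $\widetilde O(r)$.

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:barrier} constructs the barrier and proves the main theorem. Section~\ref{sec:alg} presents and analyzes the algorithm, Section~\ref{sec:appl} applies it to OT and WB problems, and Section~\ref{sec:concl} concludes.

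\section{Preliminary}\label{sec:prelim}

We write $A_i$ for the $i$-th column of $A$, $A_S$ for the columns indexed by $S$, $e$ for a vector of ones, and $\circ$ for the entrywise product. The symbol $\norm{\cdot}$ denotes the Euclidean or spectral norm, and $\norm{\cdot}_F$ the Frobenius norm. For $H\succ0$ we put $\norm{w}_H=(w^\top Hw)^{1/2}$. The notation $\widetilde O$ hides polylogarithmic factors. Throughout, $N\ge2$ and the open polyhedron
\[
\Y:=\{y\in\R^r: z(y)>0\}
\]
is nonempty. It need not be bounded. Algorithms are analyzed in exact real arithmetic.

\subsection{Self-concordant barriers}

A convex $C^3$ function $\Phi:\Y\to\R$ is a \emph{self-concordant barrier with parameter $\nu$} if it tends to $+\infty$ at the boundary of $\Y$ and
\[
|\Phi'''(y)[w,w,w]|\le2\,\Phi''(y)[w,w]^{3/2},\qquad (\Phi'(y)[w])^2\le\nu\,\Phi''(y)[w,w]
\]
for all $y\in\Y$ and $w\in\R^r$. Its \emph{Dikin ellipsoid} at $y$ is $\{y+w:\Phi''(y)[w,w]\le1\}$. Path following with such a barrier takes $O(\sqrt\nu)$ Newton steps per digit. Already for an orthant one must have $\nu\ge r$ \cite[Proposition 2.3.6]{NN}. Since $\Y$ contains no line, the Hessian of $\Phi$ is nonsingular, so $\Phi$ cannot depend locally on fewer than $r$ slacks.

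A separable barrier $\sum_i\phi_i(z_i(y))$ cannot be locally sparse in general. For OT with zero costs, $\Y$ is a cone with $mn$ facets. Every $\phi_i$ must then blow up at zero, and all $mn$ terms are in play near the apex. The decision to drop a column must therefore depend on the other columns.

\subsection{Three known facts}

\begin{fact}[{\cite[Theorem 3.1]{BSS}}]\label{fact:bss}
Let $H=\sum_iw_iw_i^\top\succ0$ with $w_i\in\R^r$, and let $q>1$. There are weights $\lambda_i\ge0$, at most $\lceil qr\rceil$ of them nonzero, such that
\[
H\preceq\sum_i\lambda_iw_iw_i^\top\preceq\Big(\frac{\sqrt q+1}{\sqrt q-1}\Big)^2H .
\]
\end{fact}
For $0<\epsilon\le1/20$ and $q=25/\epsilon^2$, the factor on the right is at most $1+\epsilon$.

\begin{fact}[{\cite{Warren}; see \cite[Theorem 6.2.1]{Matousek}}]\label{fact:signs}
Any $N$ real polynomials of degree at most $D\ge1$ in $k\ge2$ variables realize at most $(50DN)^k$ sign patterns.
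\end{fact}

\begin{fact}[{\cite[Section 6.1]{Bhatia}}]\label{fact:dist}
The function $\dist(B,H):=\norm{\log(H^{-1/2}BH^{-1/2})}_F$ is a metric on the positive definite matrices and is invariant under congruence. Every $C^1$ curve of such matrices satisfies
\[
\dist(H(0),H(1))\le\int_0^1\norm{H(s)^{-1/2}H'(s)H(s)^{-1/2}}_F\,ds .
\]
\end{fact}
Note that $\dist(B,H)\le\rho$ implies $\exp(-\rho)H\preceq B\preceq\exp(\rho)H$. Also, if one of the two numbers $\dist(B,I)$ and $\norm{B-I}_F$ is at most $1/2$, then the other is at most twice as large.

\section{A Sparse Self-Concordant Barrier}\label{sec:barrier}

\subsection{The smoothing function}\label{subsec:smoothing}

We fix the constants
\[
L:=\lceil\log_2N\rceil,\qquad\epsilon:=\frac1{20L},\qquad p:=12L,\qquad\kappa:=\frac p\epsilon=240L^2 .
\]
They satisfy
\begin{equation}\label{eq:const}
\epsilon\le\tfrac1{20},\qquad\kappa\ge240,\qquad N\kappa2^{-p}\le240L^22^{-11L}\le\tfrac18 .
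\end{equation}
For $t\le\epsilon$, the Huber function of \cite{HLT} equals $\frac\epsilon2(\max\{t,0\}/\epsilon)^2$. We raise the exponent from $2$ to $p$ and move the threshold from $0$ to $1$. With $\xi(t):=\max\{t-1,0\}/\epsilon$, define
\[
\psi(t):=\frac{\epsilon}{p+1}\,\xi(t)^{p+1},\qquad\text{so that}\qquad\psi'=\xi^p,\quad\psi''=\kappa\,\xi^{p-1},\quad0\le\psi'''\le\kappa^2\xi^{p-2}.
\]
The function $\psi$ is convex and of class $C^p$, and it vanishes for $t\le1$. Treating the cases $\xi\ge1/2$ and $\xi<1/2$ separately gives
\begin{equation}\label{eq:psi}
\psi''\le2\kappa\,(\psi'+2^{-p}),\qquad\psi'''\le2\kappa\,\psi''+4\kappa^22^{-p}.
\end{equation}
The exponent $p$ is chosen so that the additive terms in \eqref{eq:psi} remain harmless after summation over all $N$ columns.

Next we break the symmetry between the columns. Let
\[
\{1,\dots,N\}=\N_0\supseteq\N_1\supseteq\dots\supseteq\N_L,
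\]
where $\N_{\ell+1}$ keeps each element of $\N_\ell$ according to an independent fair coin. The \emph{level} $\ell_i$ of column $i$ is the largest $\ell$ with $i\in\N_\ell$. We set
\[
\beta_i:=(1+8\epsilon)^{\ell_i},\qquad\text{so that}\qquad1\le\beta_i\le\exp(2/5)<\tfrac32 .
\]
Randomness is used only in Lemma~\ref{lem:sparse}. All other lemmas hold for every choice of levels.

For $z\in\R^N_{++}$ put $v_i:=\sqrt{\beta_i}\,A_i/z_i$, and define
\begin{equation}\label{eq:def}
G(z,M):=-\log\det M+\sum_{i=1}^N\psi(v_i^\top Mv_i),\qquad f(z):=\min_{M\succ0}G(z,M),\qquad F(y):=f(z(y)).
\end{equation}
Our barrier will be a multiple of $F$. Geometrically, $M$ describes an ellipsoid centered at $y$, which touches the $i$-th constraint when $A_i^\top MA_i=z_i^2$. We maximize its volume, and a constraint is charged only when the ellipsoid comes close to it. Constraints of a higher level are charged slightly earlier. With $\beta_i\equiv1$ and a pure power in place of $\psi$, formula \eqref{eq:def} is a dual form of the barrier in \cite{LS}.

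\begin{lemma}\label{lem:basic}
The minimum in \eqref{eq:def} is attained at a unique matrix $M(z)$, and $M(\cdot)$ and $f$ are of class $C^3$. Define the matrix $H:=M(z)^{-1}$, the scores $t_i:=v_i^\top H^{-1}v_i$ and the weights $\theta_i:=\psi'(t_i)$. Then $H$ is the unique positive definite solution of
\begin{equation}\label{eq:fix}
H=\sum_i\psi'(v_i^\top H^{-1}v_i)\,v_iv_i^\top=\sum_i\theta_iv_iv_i^\top .
\end{equation}
Moreover, $\sum_i\theta_it_i=r$, and $t_i\le1+\epsilon\le1.05$ for every $i$.
\end{lemma}
\begin{proof}
The $v_i$ span $\R^r$, so the sum in $G$ grows superlinearly in $\tr M$, while $-\log\det M\ge-r\log(\tr M/r)$. On bounded sets, $G\to\infty$ as $M$ becomes singular. Hence a minimizer exists. The Hessian of $G$ in $M$ is positive definite. Thus the minimizer is unique, it is characterized by the stationarity condition \eqref{eq:fix}, and it is $C^3$ in $z$ by the implicit function theorem.

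Multiplying \eqref{eq:fix} by $H^{-1}$ and taking the trace gives $\sum_i\theta_it_i=r$. From $\theta_iv_iv_i^\top\preceq H$ we get $\theta_it_i\le1$. This excludes $t_i>1+\epsilon$, since then $\theta_i>1$.
\end{proof}

We write $H(z)$ and $t_i(z)$, or $H(y)$ and $t_i(y)$ when $z=z(y)$, if the point needs to be shown. A linear change of the variable $y$ adds a constant to $f$ and transforms $H$ by a congruence. It leaves the scores, the weights, the local norms and $\dist$ unchanged. We may therefore \emph{normalize} at any given point, which means assuming that $H=I$ there. In that case $\norm{v_i}^2=t_i$.

\subsection{Self-concordance}

We first differentiate $f$ along an arbitrary change of the slacks.

\begin{lemma}\label{lem:deriv}
Fix $z\in\R^N_{++}$ and $u\in\R^N$. Put $z^s:=z\circ(e-su)$ and
\[
\varphi(s):=f(z^s),\qquad W:=-H^{-1/2}\,\frac{d}{ds}H(z^s)\Big|_{s=0}H^{-1/2},\qquad|u|_\theta^2:=\sum_i\theta_it_iu_i^2 ,
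\]
where $H$, $t_i$ and $\theta_i$ are taken at $z$. Then the following statements hold.
\begin{enumerate}
\item[(a)] $\varphi'(0)=2\sum_i\theta_it_iu_i$.
\item[(b)] $2|u|_\theta^2\le\varphi''(0)\le9\kappa|u|_\theta^2+2\norm u_\infty^2$.
\item[(c)] $\norm W_F^2\le3\varphi''(0)$.
\item[(d)] If $\norm u_\infty^2\le\varphi''(0)$, then $|\varphi'''(0)|\le60\kappa\,\varphi''(0)^{3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize at $z$. Then $W$ is the derivative of $M(z^s)$ at $s=0$. For a symmetric matrix $X$ let $g_X(s):=G(z^s,\exp(sX))$. We have $g_X\ge\varphi$, with equality at $s=0$. Hence $g_X'(0)=\varphi'(0)$ and $g_X''(0)\ge\varphi''(0)$. For $X=W$ we have $\exp(sW)-M(z^s)=O(s^2)$, and the gradient of $G(z^s,\cdot)$ vanishes at $M(z^s)$. Therefore $g_W(s)-\varphi(s)=O(s^4)$, and the first three derivatives of $g_W$ and $\varphi$ agree at $0$.

We now compute these derivatives. With $D_i:=X+2u_iI$, we have $g_X(s)=-s\,\tr X+\sum_i\psi(\tau_i(s))$, where
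\[
\tau_i(s):=\frac{v_i^\top\exp(sX)v_i}{(1-su_i)^2}=v_i^\top\exp(sD_i)v_i\cdot\exp\big(s^2u_i^2+\tfrac23s^3u_i^3+O(s^4)\big).
\]
At $s=0$ this gives $\tau_i=t_i$ and
\begin{equation}\label{eq:tau}
\tau_i'=v_i^\top D_iv_i,\qquad\tau_i''=\norm{D_iv_i}^2+2u_i^2t_i,\qquad\tau_i'''=v_i^\top D_i^3v_i+6u_i^2\,v_i^\top D_iv_i+4u_i^3t_i .
\end{equation}
By the chain rule,
\begin{align}
g_X''(0)&=\sum_i\psi''(t_i)(\tau_i')^2+\sum_i\theta_i\tau_i'',\label{eq:g2}\\
g_X'''(0)&=\sum_i\psi'''(t_i)(\tau_i')^3+3\sum_i\psi''(t_i)\tau_i'\tau_i''+\sum_i\theta_i\tau_i'''.\label{eq:g3}
\end{align}
Every term in \eqref{eq:g2} is nonnegative.

Taking $X=0$ gives (a). By \eqref{eq:psi}, \eqref{eq:const} and $t_i\le1.05$, it also gives
\[
\varphi''(0)\le4\sum_i\psi''(t_i)t_i^2u_i^2+6|u|_\theta^2\le(8.4\kappa+6)|u|_\theta^2+1.05^2\norm u_\infty^2 ,
\]
which implies the upper bound in (b).

From now on take $X=W$, so that \eqref{eq:g2} equals $\varphi''(0)$. The lower bound in (b) follows from $\tau_i''\ge2u_i^2t_i$. By the Cauchy--Schwarz inequality,
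\[
\norm{Wv_i}^2\le\big(\norm{D_iv_i}+2|u_i|\sqrt{t_i}\big)^2\le3\tau_i''.
\]
Since $\sum_i\theta_iv_iv_i^\top=I$, we get $\norm W_F^2=\sum_i\theta_i\norm{Wv_i}^2\le3\varphi''(0)$. This is (c).

For (d), let $q:=\varphi''(0)^{1/2}$, and let $Q_1$ and $Q_2$ be the two sums in \eqref{eq:g2}, so that $Q_1+Q_2=q^2$. By (c) and the hypothesis, $|u_i|\le q$ and $\norm{D_i}\le(\sqrt3+2)q$ for all $i$. Then \eqref{eq:tau} yields
\[
|\tau_i'|\le4q,\qquad\tau_i''\le17q^2,\qquad|\tau_i'''|\le\norm{D_i}\,\norm{D_iv_i}^2+(6\norm{D_i}+4|u_i|)u_i^2t_i\le14q\,\tau_i''.
\]
Using \eqref{eq:psi} and \eqref{eq:const}, we bound the three terms of \eqref{eq:g3} as follows:
\begin{align*}
\sum_i\psi'''(t_i)|\tau_i'|^3&\le8\kappa qQ_1+4N\kappa^22^{-p}\cdot64q^3\le8\kappa qQ_1+32\kappa q^3,\\
3\sum_i\psi''(t_i)|\tau_i'|\tau_i''&\le12q\,\big(2\kappa Q_2+2N\kappa2^{-p}\cdot17q^2\big)\le24\kappa qQ_2+51q^3,\\
\sum_i\theta_i|\tau_i'''|&\le14q^3 .
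\end{align*}
The total is at most $(56\kappa+65)q^3\le60\kappa q^3$.
\end{proof}

The hypothesis of part (d) holds whenever the change of the slacks comes from a change of $y$. This yields self-concordance.

\begin{lemma}\label{lem:sc}
The function $\Phi:=(30\kappa)^2F$ is a self-concordant barrier for $\Y$ with parameter $1800\kappa^2r$. At every $y\in\Y$,
\begin{equation}\label{eq:gradhess}
\nabla F(y)=\sum_i\frac{2\theta_it_i}{z_i}A_i,\qquad\norm{\nabla F(y)}_{H^{-1}}\le3\sqrt r,\qquad H\preceq\nabla^2F(y)\preceq10\kappa H .
\end{equation}
\end{lemma}
\begin{proof}
Given $w\in\R^r$, apply Lemma~\ref{lem:deriv} with $u_i=A_i^\top w/z_i=v_i^\top w/\sqrt{\beta_i}$, so that $\varphi(s)=F(y+sw)$. Part (a) is the formula for the gradient. By \eqref{eq:fix}, $\norm w_H^2=\sum_i\theta_i\beta_iu_i^2$. If $\theta_i>0$, then $1<t_i\le1.05$. Also $(v_i^\top w)^2\le t_i\norm w_H^2$ for every $i$. Hence
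\begin{equation}\label{eq:u}
\tfrac23\norm w_H^2\le|u|_\theta^2\le1.05\norm w_H^2,\qquad\norm u_\infty^2\le1.05\norm w_H^2 .
\end{equation}
Part (b) now gives $\frac43\norm w_H^2\le\varphi''(0)\le10\kappa\norm w_H^2$. This proves the bounds on the Hessian, and it shows that $\norm u_\infty^2\le\varphi''(0)$. Thus part (d) applies, and it is the required third derivative bound for $\Phi$. By the Cauchy--Schwarz inequality and $\sum_i\theta_it_i=r$,
\[
\varphi'(0)^2\le4r|u|_\theta^2\le\min\big\{2r\varphi''(0),\ 9r\norm w_H^2\big\}.
\]
This gives the barrier parameter and the bound on the gradient.

Finally, let $y$ tend to a boundary point of $\Y$. Then $z_i\to0$ for some $i$ with $A_i\ne0$. Choose $r$ independent columns $A_J$ with $i\in J$. By Hadamard's inequality and Lemma~\ref{lem:basic},
\[
(\det A_J)^2\det M(z)\le\prod_{j\in J}A_j^\top M(z)A_j\le\prod_{j\in J}1.05\,z_j^2\to0 .
\]
Since $F(y)\ge-\log\det M(z)$, it follows that $F(y)\to\infty$.
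\end{proof}

We shall also need to know that $H$ varies slowly.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[(a)] If $y\in\Y$ and $\norm w_{H(y)}\le1/(10\sqrt\kappa)$, then $y+w\in\Y$ and $\dist(H(y+w),H(y))\le10\sqrt\kappa\,\norm w_{H(y)}$.
\item[(b)] For all $z,z'\in\R^N_{++}$, we have $\dist(H(z'),H(z))\le6\sqrt{\kappa r}\,\max_i|\log(z_i'/z_i)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:u}, the segment from $y$ to $y+w$ lies in $\Y$. Let $\lambda(s)$ be the length, in the sense of Fact~\ref{fact:dist}, of the curve traced by $H$ between $y$ and $y+sw$. Lemma~\ref{lem:deriv}(c) and \eqref{eq:gradhess} give
\[
\lambda'(s)\le\sqrt{30\kappa}\,\norm w_{H(y+sw)}\le6\sqrt\kappa\,\exp(\lambda(s)/2)\,\norm w_{H(y)} .
\]
As long as $\lambda(s)\le1$, the right side is at most $9.9\sqrt\kappa\norm w_{H(y)}<1$. Hence $\lambda$ stays below $1$ on $[0,1]$, and the claim follows.

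(b) Move $\log z$ linearly to $\log z'$. At each point of this path apply Lemma~\ref{lem:deriv} with $u_i=\log(z_i/z_i')$. Since $|u|_\theta^2\le r\norm u_\infty^2$, parts (b) and (c) give $\norm W_F^2\le30\kappa r\norm u_\infty^2$. Now use Fact~\ref{fact:dist}.
\end{proof}

\subsection{Sparsity}

A column has positive weight only if its score exceeds $1$. We bound the size of the larger set
\[
S(z):=\{i:t_i(z)\ge1-4\epsilon\},
\]
which also contains the columns that are about to enter. For the initialization in Section~\ref{sec:alg} we need slightly more than slack vectors. Call $z\in\R^N_{++}$ \emph{admissible} if there are $y\in\Y$, $s>0$ and a set $J$ of at most $r$ indices such that $z_i=s\,z_i(y)$ for all $i\notin J$. Put
\[
n_0:=25r/\epsilon^2=10^4rL^2,\qquad n_1:=12n_0L,\qquad K:=(L+1)n_1+r=O(r\log^4N).
\]

\begin{lemma}\label{lem:sparse}
With probability at least $1-N^{-r}$ over the levels, $|S(z)|\le K$ holds simultaneously for all admissible $z$. It suffices that the $L$ rounds of coins are independent of each other and that the coins within a round are $n_1$-wise independent.
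\end{lemma}
\begin{proof}
Call a set of columns a \emph{range} if it has the form
\begin{equation}\label{eq:range}
\{i\notin J:A_i^\top B^{-1}A_i>z_i(y)^2\},\qquad B=\sum_{j=1}^{n_0}\lambda_jA_{i_j}A_{i_j}^\top\succ0,
\end{equation}
for some $y\in\R^r$, $\lambda\in\R^{n_0}$, indices $i_1,\dots,i_{n_0}$, and set $J$ with $|J|\le r$. The family of ranges does not depend on the levels.

We first count the ranges. There are at most $N^{n_0}$ choices of the indices and $N^{2r}$ choices of $J$. Once they are fixed, the range is determined by the signs of the $N$ polynomials
\[
A_i^\top\mathrm{adj}(B)A_i-z_i(y)^2\det B ,
\]
which have degree at most $r+2$ in the $n_0+r$ variables $(\lambda,y)$. We have $50(r+2)N\le N^9$ and $11r\le n_0$. By Fact~\ref{fact:signs}, the number of ranges is at most $N^{n_0+2r+9(n_0+r)}\le N^{11n_0}$.

Consider the following two properties of the levels.
\begin{enumerate}
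\item[(i)] For every $\ell<L$, every range with at least $n_1$ elements in $\N_\ell$ meets $\N_{\ell+1}$.
\item[(ii)] $|\N_L|<n_1$.
\end{enumerate}
Condition on $\N_\ell$, and choose $n_1$ elements of $\N_\ell$ in a given range. All of them are discarded with probability $2^{-n_1}\le N^{-12n_0}$. Hence (i) fails with probability at most $LN^{-n_0}$. Property (ii) fails with probability at most $\binom N{n_1}2^{-Ln_1}\le1/n_1!$. The sum of these two bounds is at most $N^{-r}$. From now on assume (i) and (ii).

Let $z$ be admissible, with corresponding $y$, $s$ and $J$. Apply Fact~\ref{fact:bss} to \eqref{eq:fix}. This gives a nonnegative combination $\widetilde H$ of at most $n_0$ matrices $A_jA_j^\top$ such that $H\preceq\widetilde H\preceq(1+\epsilon)H$. The numbers $\sigma_i:=A_i^\top\widetilde H^{-1}A_i/z_i^2$ therefore satisfy
\begin{equation}\label{eq:sigma}
\frac{t_i}{(1+\epsilon)\beta_i}\le\sigma_i\le\frac{t_i}{\beta_i}.
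\end{equation}
Fix $\ell<L$, and let
\[
\mathcal R:=\{i\notin J:\sigma_i>\vartheta\},\qquad\vartheta:=(1+\epsilon)(1+8\epsilon)^{-\ell-1}.
\]
This set is a range, as one sees by taking $B=s^2\vartheta\widetilde H$ in \eqref{eq:range}. If $i\in\N_{\ell+1}$, then \eqref{eq:sigma} and $t_i\le1+\epsilon$ give $\sigma_i\le\vartheta$. So $\mathcal R$ misses $\N_{\ell+1}$, and by (i) it has fewer than $n_1$ elements in $\N_\ell$. On the other hand, every $i\in S(z)\setminus J$ of level $\ell$ belongs to $\mathcal R$. Indeed,
\[
\sigma_i\ge\frac{1-4\epsilon}{1+\epsilon}(1+8\epsilon)^{-\ell}>\vartheta ,
\]
because $(1-4\epsilon)(1+8\epsilon)>(1+\epsilon)^2$ for $\epsilon\le1/20$. Thus $S(z)\setminus J$ has fewer than $n_1$ elements of each level $\ell<L$. By (ii) the same is true for level $L$. Summing over the levels completes the proof.
\end{proof}

We can now state the main result. For a set $S$ of columns spanning $\R^r$, let $\Phi_S$ be defined like $\Phi$, with the same constants and levels, but with the sum in \eqref{eq:def} restricted to $S$.

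\begin{theorem}\label{thm:barrier}
Let $A\in\R^{r\times N}$ have rank $r$, and let $\Y=\{y:A^\top y<c\}$ be nonempty. For every choice of levels, $\Phi$ is a self-concordant barrier for $\Y$ with parameter $O(r\log^4N)$. With probability at least $1-N^{-r}$, the following statements hold simultaneously for all $y\in\Y$, where $S:=S(z(y))$.
\begin{enumerate}
\item $|S|\le K=O(r\log^4N)$.
\item $\Phi=\Phi_S$ on the Dikin ellipsoid of $\Phi$ at $y$.
\item The gradient of $\Phi$ at $y$ is a nonnegative combination of the columns of $A_S$. The Hessian is within a factor $O(\log^2N)$ of $A_S\Theta A_S^\top$ for a nonnegative diagonal matrix $\Theta$.
\item Suppose that $y$ is on the central path of some $d\in\R^r$, that is, $\mu\nabla F(y)=d$ with $\mu>0$. Then $x_i:=2\mu\theta_it_i/z_i$ defines a feasible point of \eqref{eq:P} with at most $K$ nonzero entries, and $\langle c,x\rangle-\langle d,y\rangle=2r\mu$.
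\end{enumerate}
\end{theorem}
\begin{proof}
Self-concordance is Lemma~\ref{lem:sc}, and statement 1 is Lemma~\ref{lem:sparse}. Statements 3 and 4 follow from \eqref{eq:fix} and \eqref{eq:gradhess}, since $\theta_i=0$ outside $S$ and $\langle x,z\rangle=2\mu\sum_i\theta_it_i=2r\mu$.

For statement 2, let $y+w$ lie in the Dikin ellipsoid. Then $\norm w_{H(y)}\le1/(30\kappa)$ by \eqref{eq:gradhess}. Lemma~\ref{lem:stable}(a) gives $\dist(H(y+w),H(y))\le1/(3\sqrt\kappa)\le\epsilon/2$. By \eqref{eq:u}, each slack changes by a relative amount of at most $\epsilon/8$. For $i\notin S$ we conclude that
\[
t_i(y+w)\le\exp(\epsilon/2)(1-\epsilon/8)^{-2}\,t_i(y)\le\exp(\epsilon)(1-4\epsilon)<1 .
\]
So at $y+w$ the columns outside $S$ contribute neither to $G$ nor to \eqref{eq:fix}. The minimizer of the full problem is then stationary for the restricted problem, and both problems have the same value.
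\end{proof}

In terms of the KKT system \eqref{eq:KKT}, the new central path replaces complementarity by
\[
x_iz_i=2\mu\,t_i\,\big(\max\{t_i-1,0\}/\epsilon\big)^p .
\]
As in \cite{HLT}, a variable is exactly zero whenever a test quantity lies below a threshold. Here that quantity is the score $t_i$, which measures the slack $z_i$ against the local geometry of $\Y$.

\section{A Sparse Newton Method}\label{sec:alg}

Any barrier method can be run with $\Phi$. In this section we show that the relevant columns and their weights can also be found without ever forming a dense vector in $\R^N$.

\subsection{The main algorithm}

Algorithm~\ref{alg:weights} updates the working set and the weights after a small change of the slacks. It prices all columns with the previous Newton matrix, and then applies a damped fixed-point iteration to \eqref{eq:fix}. Matrices are always stored as nonnegative combinations of the $A_iA_i^\top$.

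\begin{algorithm}[ht]
\caption{Pricing and reweighting}\label{alg:weights}
\begin{algorithmic}[1]
\Require Slacks $z\in\R^N_{++}$, given implicitly, and a matrix $B\succ0$.
\State In one pass over the columns, compute $\tilde t_i$ within a factor $1\pm\epsilon$ of $v_i^\top B^{-1}v_i$, and keep the working set $\widehat S=\{i:\tilde t_i\ge1-2\epsilon\}$;
\For{$j=1,\dots,\lceil12\kappa\log(2N\kappa^4)\rceil$}
\State $B\gets(1-\eta)B+\eta\sum_{i\in\widehat S}\psi'(v_i^\top B^{-1}v_i)\,v_iv_i^\top$, where $\eta=1/(6\kappa)$;
\EndFor
\State Set $\hat t_i=v_i^\top B^{-1}v_i$ and $\hat\theta_i=\psi'(\hat t_i)$ for $i\in\widehat S$;
\State Output $\widehat S$, $\hat t$, $\hat\theta$, $\ \widehat H=\sum_{i\in\widehat S}\hat\theta_iv_iv_i^\top$ and $\hat g=\sum_{i\in\widehat S}2\hat\theta_i\hat t_iA_i/z_i$.
\end{algorithmic}
\end{algorithm}

To start the method, assume that \eqref{eq:P} has a feasible point $\bar x>0$, and that we are given a point $y^0\in\Y$ and a set $J$ of $r$ independent columns. Write $z^0:=z(y^0)$, and let $\Omega$ be any number such that
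\begin{equation}\label{eq:Omega}
\Omega\ \ge\ \frac{1+\langle\bar x,z^0\rangle}{\min\{1,\min_i\bar x_iz^0_i\}}\cdot\max_i\frac{\norm{\Diag(z^0_J)A_J^{-1}A_i}}{z_i^0}.
\end{equation}
Both factors are at least $1$. The algorithm uses $\Omega$ but not $\bar x$, and its complexity depends only on $\log\Omega$.

In the spirit of \cite{Renegar}, we make the dual polyhedron bounded by adding a constraint on the objective. That is, we append the column $A_0:=-d$ with cost $c_0:=1-\langle d,y^0\rangle$, whose slack at $y^0$ equals $1$. In the rest of this section, $N$, $\Y$, $F$ and the levels refer to the enlarged system. For all its columns $i$ and all $y\in\Y$ we have
\begin{equation}\label{eq:Omega2}
z_i(y)\le\Omega z_i^0,\qquad\norm{\Diag(z^0_J)A_J^{-1}A_i}\le\Omega z_i^0 .
\end{equation}
The first bound holds because $z_0(y)+\sum_{i\ne0}\bar x_iz_i(y)$ does not depend on $y$. The second is immediate for $i\ne0$, and for $i=0$ it follows from $d=\sum_{i\ne0}\bar x_iA_i$.

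The initial weights are found by switching on the columns outside $J$ gradually. Let $z^{[s]}$ have the entries $z_i^0$ for $i\in J$ and $sz_i^0$ for $i\notin J$. Let $t_*\in(1,1+\epsilon)$ be the root of $t\psi'(t)=1$, and compute by bisection a number $\bar t$ with $|\log(\bar t/t_*)|\le1/(40\kappa\sqrt r)$. The remaining parameters are
\[
\alpha:=\frac1{20\kappa},\qquad\delta:=\frac1{100\sqrt\kappa},\qquad\gamma:=\frac{\alpha\delta}{8\sqrt r},\qquad k_1:=\Big\lceil\frac1\gamma\log\frac{5r\Omega}\gamma\Big\rceil,\qquad\mu_k:=\frac\Omega\gamma(1+\gamma)^{k_1+1-k}.
\]
Algorithm~\ref{alg:main} follows the standard two-phase scheme \cite{NN}. The first $k_1$ steps approach the center of $\Y$, and the later steps follow the central path.

\begin{algorithm}[ht]
\caption{A sparse path-following Newton method}\label{alg:main}
\begin{algorithmic}[1]
\Require $y^0$, $J$, $\Omega$ and $\tol\in(0,1)$.
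\State Set $s=2\Omega$ and $B=\bar t^{\,-1}\sum_{j\in J}\beta_jA_jA_j^\top/(z_j^0)^2$;
\While{$s>1$}
\State $s\gets\max\{1,(1-\gamma)s\}$; run Algorithm~\ref{alg:weights} on $(z^{[s]},B)$; $B\gets\widehat H$;
\EndWhile
\For{$k\ge0$}
\State Run Algorithm~\ref{alg:weights} on $(z,B)$ with $z=z(y^k)$; $B\gets\widehat H$;
\State Set $g^0=\hat g$ if $k=0$, $\ g^k=(1-\gamma)^kg^0$ if $1\le k\le k_1$, and $g^k=d/\mu_k$ if $k>k_1$;
\State Solve the Newton system $\widehat H\Delta y=g^k-\hat g$;
\If{$k>k_1$}
\State Set $\hat x_i=\mu_k\hat\theta_i\,(2\hat t_i+\beta_iA_i^\top\Delta y/z_i)/z_i$ for $i\in\widehat S$, and $\hat x_i=0$ otherwise;
\State Set $x^k=(\hat x_i)_{i\ne0}/(1+\hat x_0)$; if $6r\mu_k\le\tol$, output $(x^k,y^k)$ and stop;
\EndIf
\State Update $y^{k+1}=y^k+\alpha\Delta y$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence properties of Algorithm \ref{alg:main}}

We first record that Algorithm~\ref{alg:weights} is accurate whenever it is warm started.

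\begin{lemma}\label{lem:weights}
Suppose that the input of Algorithm~\ref{alg:weights} satisfies $\dist(B,H(z))\le1/(40\kappa)$. Then
\[
\widehat S\subseteq S(z),\qquad\dist(\widehat H,H(z))\le\kappa^{-4},\qquad\sum_{i\in\widehat S}\hat\theta_i\hat t_i\le2r .
\]
If $z=z(y)$, then also $\norm{\hat g-\nabla F(y)}_{H(y)^{-1}}\le\kappa^{-4}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The next lemma shows that a Newton step reduces the residual, and that it is short enough to provide the warm start for the following call.

\begin{lemma}\label{lem:step}
Suppose that at iteration $k$ we have $y^k\in\Y$, the hypothesis of Lemma~\ref{lem:weights} holds, and
\begin{equation}\label{eq:inv}
\norm{\nabla F(y^k)-g^k}_{H(y^k)^{-1}}\le\delta .
\end{equation}
Then $\norm{\Delta y}_{H(y^k)}\le2\delta$, $y^{k+1}\in\Y$, $\dist(\widehat H,H(y^{k+1}))\le1/(40\kappa)$, and
\[
\norm{\nabla F(y^{k+1})-g^k}_{H(y^{k+1})^{-1}}\le(1-\alpha/2)\,\delta .
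\]
\end{lemma}
\begin{proof}
Normalize at $y^k$, and let $R:=\nabla F(y^k)-g^k$. By Lemma~\ref{lem:weights},
\[
\norm{\Delta y+R}\le\norm{I-\widehat H^{-1}}\,\delta+\norm{\widehat H^{-1}}\,\kappa^{-4}\le2\kappa^{-4}\le\alpha\delta/10 ,
\]
where the last step uses $\kappa\ge240$. In particular $\norm{\Delta y}\le2\delta$. By Lemma~\ref{lem:stable}(a), every point $y$ between $y^k$ and $y^{k+1}$ lies in $\Y$ and satisfies
\[
\dist(H(y),I)\le20\sqrt\kappa\,\alpha\delta=\frac\alpha5=\frac1{100\kappa}.
\]
The triangle inequality gives the bound on $\dist(\widehat H,H(y^{k+1}))$. Let $P$ be the average of $\nabla^2F$ over this segment. By \eqref{eq:gradhess}, $0.9I\preceq P\preceq20\kappa I=\alpha^{-1}I$. Hence
\[
\norm{\nabla F(y^{k+1})-g^k}=\norm{(I-\alpha P)R+\alpha P(\Delta y+R)}\le(1-0.8\alpha)\,\delta .
\]
Passing to the norm at $y^{k+1}$ costs a factor of at most $\exp(\alpha/10)$, and $\exp(\alpha/10)(1-0.8\alpha)\le1-\alpha/2$.
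\end{proof}

In the following theorem, the data $(A,c)$ are read-only and are accessed by passes over the indexed columns.

\begin{theorem}\label{thm:alg}
For every choice of levels, Algorithm~\ref{alg:main} is well defined and stops after
\[
O\big(\sqrt r\,\log^3N\,\log(N\Omega/\tol)\big)
\]
Newton steps and passes over the columns. For each $k>k_1$, the pair $(x^k,y^k)$ is feasible for \eqref{eq:P}--\eqref{eq:D} and has duality gap at most $6r\mu_k$. In particular, the output has gap at most $\tol$.

With probability at least $1-N^{-r}$, every working set has at most $K=O(r\log^4N)$ elements. Then every Newton matrix is built from at most $K$ columns, every $x^k$ has at most $K$ nonzero entries, and the algorithm can be run with $O(K+\max_{|S|\le K}\nnz(A_S))$ numbers in memory.
\end{theorem}
\begin{proof}
We begin with the initialization. Let $s=2\Omega$ and $H_*:=t_*^{-1}\sum_{j\in J}v_jv_j^\top$. For $j\in J$ we have $v_j^\top H_*^{-1}v_j=t_*$ and $\psi'(t_*)=1/t_*$. For $i\notin J$, \eqref{eq:Omega2} gives $v_i^\top H_*^{-1}v_i\le t_*\beta_i\Omega^2/s^2<1$. So $H_*$ solves \eqref{eq:fix}, and the initial $B$ is within distance $1/(40\kappa)$ of $H(z^{[s]})=H_*$. By Lemma~\ref{lem:stable}(b), each update of $s$ moves $H(z^{[s]})$ by at most $12\sqrt{\kappa r}\,\gamma\le1/(100\kappa)$. The first update does not move it at all, because $t_*\beta_i\Omega^2/s^2<1$ still holds for $s=2\Omega(1-\gamma)$. By induction, Lemma~\ref{lem:weights} applies to every call in the while loop and to the call at $k=0$.

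Next we show by induction that \eqref{eq:inv} holds for all $k$. For $k=0$ it follows from Lemma~\ref{lem:weights}. For the induction step, write $\norm\cdot_*$ for the norm defined by $H(y^{k+1})^{-1}$. By Lemma~\ref{lem:step} it suffices to show that
\[
\norm{g^{k+1}-g^k}_*\le\alpha\delta/2=4\gamma\sqrt r .
\]
If $k\ne k_1$, then $g^{k+1}-g^k=\pm\gamma g^k$, and $\norm{g^k}_*\le3\sqrt r+\delta\le4\sqrt r$ by \eqref{eq:gradhess} and Lemma~\ref{lem:step}. Now let $k=k_1$. By Lemma~\ref{lem:basic} and \eqref{eq:Omega2}, $\norm{A_i}_*\le\sqrt{1.05}\,\Omega z_i^0$ for all $i$. Taking $i=0$ gives $\norm d_*\le2\Omega$. The formula for $\hat g$ and Lemma~\ref{lem:weights} give $\norm{g^0}_*\le5r\Omega$. Therefore
\[
\norm{g^{k+1}-g^k}_*\le\frac\gamma\Omega\cdot2\Omega+(1-\gamma)^{k_1}\cdot5r\Omega\le3\gamma ,
\]
and the induction is complete.

Let $k>k_1$. By the Newton system, $\sum_i\hat x_iA_i=\mu_k(\hat g+\widehat H\Delta y)=d$. Moreover,
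\[
|\beta_iA_i^\top\Delta y/z_i|\le\sqrt{\beta_it_i}\,\norm{\Delta y}_{H(y^k)}\le1,
\]
and $\hat t_i>1$ whenever $\hat\theta_i>0$. Hence $0\le\hat x_iz_i\le3\mu_k\hat\theta_i\hat t_i$ for $i\in\widehat S$. Since $A_0=-d$, we have $\sum_{i\ne0}\hat x_iA_i=(1+\hat x_0)d$. Thus $x^k$ is feasible, and its duality gap is $\sum_{i\ne0}x^k_iz_i\le6r\mu_k$.

The while loop and the two phases each take $O(\gamma^{-1}\log(r\Omega/(\gamma\,\tol)))$ iterations, and $\gamma^{-1}=16000\,\kappa^{3/2}\sqrt r=O(\sqrt r\log^3N)$. Each iteration makes one pass. This proves the iteration bound.

All vectors $z^{[s]}$ and $z(y^k)$ are admissible. So Lemmas~\ref{lem:sparse} and~\ref{lem:weights} bound every working set by $K$, with the stated probability. At any time the algorithm holds $O(1)$ vectors of length $r$ and at most two working sets with their weights. Systems with $B$ or $\widehat H$ can be solved exactly by conjugate gradients within this memory, and one such solve gives a score. Finally, the levels need not be stored. The coins of one round can be read from a random polynomial of degree less than $n_1$ over the field with $2^L$ elements. They are then $n_1$-wise independent, and the $L$ polynomials have at most $K$ coefficients in total.
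\end{proof}

Pricing does not require one solve per column. If $B=VV^\top$ is the stored factorization, then $v_i^\top B^{-1}v_i=\norm{V^\top B^{-1}v_i}^2$. As in \cite{SS}, a random projection with $\widetilde O(1)$ rows preserves all these numbers within a factor $1\pm\epsilon$ with high probability. After $\widetilde O(1)$ solves, column $i$ is then priced from its cost and level in $\widetilde O(\nnz(A_i))$ operations.

\section{Application to Optimal Transport and Wasserstein Barycenters}\label{sec:appl}

For both problems, the input of Algorithm~\ref{alg:main} is available in closed form. We scale the costs to lie in $[0,1]$, discard atoms of mass zero, and let $a_{\min}$ be the smallest remaining mass.

\subsection{The optimal transport problem}

Given probability vectors $a\in\R^m$ and $b\in\R^n$, consider
\[
\min\ \langle C,X\rangle\quad\mathrm{s.t.}\quad Xe=a,\quad X^\top e=b,\quad X\ge0 .
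\]
After the last equation is dropped, the constraint matrix has full row rank $r=m+n-1$. Let $y^0$ have the value $-1$ on the first $m$ equations and $0$ on the others, so that $z^0=c+e$. Let $\bar x$ be the plan $ab^\top$, and let $J$ consist of the entries in the first row and the first column of $X$. The relation $A_{ij}=A_{i1}+A_{1j}-A_{11}$ shows that $J$ is a basis and that the second factor in \eqref{eq:Omega} is at most $2\sqrt3$. The first factor is at most $3/a_{\min}^2$.

Each Newton matrix is a multiple of $dd^\top$ plus the matrix
\[
\begin{pmatrix}\Diag(Ve)&V\\V^\top&\Diag(V^\top e)\end{pmatrix}
\]
with its last row and column removed, where $V\in\R_+^{m\times n}$. This is the bipartite Laplacian structure exploited in \cite{HLT}. Theorem~\ref{thm:alg} adds the guarantee that $V$ has $O((m+n)\log^4(mn))$ nonzero entries at every iteration, including the early ones and including fully degenerate instances.

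\subsection{The Wasserstein barycenter problem}

Given probability vectors $a^{(1)},\dots,a^{(T)}\in\R^n$ and cost matrices $D^{(t)}\in\R^{m\times n}$, consider
\[
\min\ \sum_{t=1}^T\langle D^{(t)},\Pi^{(t)}\rangle\quad\mathrm{s.t.}\quad\Pi^{(t)}e-w=0,\quad(\Pi^{(t)})^\top e=a^{(t)},\quad\Pi^{(t)}\ge0\quad(t=1,\dots,T),\quad w\ge0 .
\]
For each $t\ge2$, the last equation of $(\Pi^{(t)})^\top e=a^{(t)}$ is redundant and is dropped. This leaves $r=T(m+n-1)+1$ equations. Let $J$ consist of $w_1$ and of the first row and first column of every $\Pi^{(t)}$. These $r$ columns are independent. Indeed, in a null combination the equations for $t=1$ force $w_1=0$. Each $\Pi^{(t)}$ then has zero marginals and is supported on a tree, so it vanishes. The other columns are given by
\[
A^{(t)}_{ij}=A^{(t)}_{i1}+A^{(t)}_{1j}-A^{(t)}_{11},\qquad A_{w_i}=A_{w_1}+\sum_{t=1}^T\big(A^{(t)}_{11}-A^{(t)}_{i1}\big).
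\]

The multipliers $1/T$ on the first group of equations and $-1-1/T$ on the second produce the slack vector $z^0=c+e$. Dropping redundant equations does not change the set of slack vectors, so this determines $y^0$. For $\bar x$ we take $w=e/m$ and $\Pi^{(t)}=w(a^{(t)})^\top$. The two factors in \eqref{eq:Omega} are then at most $(2T+3)m/a_{\min}$ and $2\sqrt{2T+1}$. Each column $A_{ij}^{(t)}$ has at most two nonzeros, and the columns of $w$ and the appended column have $O(T(m+n))$ nonzeros in total. Theorem~\ref{thm:alg} therefore gives the following result.

\begin{corollary}\label{cor:appl}
Let $m,n\ge2$. For the WB problem, Algorithm~\ref{alg:main} returns an exactly feasible primal-dual pair with gap at most $\tol$ after
\[
O\Big(\sqrt{T(m+n)}\,\log^3(Tmn)\,\log\frac{Tmn}{a_{\min}\,\tol}\Big)
\]
Newton steps and passes over the costs. With probability at least $1-N^{-r}$, all working sets, all primal iterates and the total memory have size $O(T(m+n)\log^4(Tmn))$. The same statements hold for the OT problem with $T=1$.
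\end{corollary}

\section{Conclusions}\label{sec:concl}

We have shown that every polyhedron $\{y:A^\top y\le c\}$ with $A$ of rank $r$ and with a strictly feasible point has a self-concordant barrier of nearly optimal parameter that depends locally on a nearly optimal number of constraints. The exact sparsity offered by Huber smoothing is thus compatible with the $\widetilde O(\sqrt r)$ iteration bound of interior point theory. The resulting pricing rule gives worst-case guarantees on both the number of steps and the number of columns.

The result is asymptotic. Our constants are large, and we make no claim about practical performance. The method is not the one in \cite{HLT}, since it keeps the dual iterate strictly feasible. We also claim no improvement in total running time, because the reweighting step computes exact scores on the working set and so solves $\widetilde O(r)$ sparse systems per iteration. Three questions remain open: whether sketched scores suffice in that step, whether good levels can be found deterministically in polynomial time, and whether the parameter and the local sparsity can both be $O(r)$.

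\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:weights}]
Normalize at $z$, and write $B=I+E$ and $B^{-1}=I-E'$. The input satisfies
\begin{equation}\label{eq:E}
\norm E_F\le\frac1{20\kappa}.
\end{equation}
For any $B$ satisfying \eqref{eq:E}, the identity $E'=E(I+E)^{-1}$ gives $\norm{E'}_F\le2\norm E_F$ and $\norm{E'-E}_F\le2\norm E_F^2$. Consequently,
\begin{equation}\label{eq:score}
|v_i^\top B^{-1}v_i-t_i|=|v_i^\top E'v_i|\le3\norm E_F\le\frac\epsilon{4p}\qquad\text{for all }i .
\end{equation}

We first examine the pricing step. If $\theta_i>0$, then $t_i>1$, and \eqref{eq:score} gives $\tilde t_i\ge(1-\epsilon)^2\ge1-2\epsilon$. So $\widehat S$ contains every column of positive weight, and $\sum_{i\in\widehat S}\theta_iv_iv_i^\top=I$. If $i\in\widehat S$, then $t_i\ge(1-2\epsilon)/(1+\epsilon)-\epsilon\ge1-4\epsilon$. So $\widehat S\subseteq S(z)$.

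Next consider one step of the loop, starting from a matrix that satisfies \eqref{eq:E}. By the mean value theorem,
\[
\psi'(v_i^\top B^{-1}v_i)=\theta_i-\lambda_i\,v_i^\top E'v_i ,
\]
where $\lambda_i$ is a value of $\psi''$ at distance at most $\epsilon/(4p)$ from $t_i$. With $\bar\xi_i:=\max\{\xi(t_i),1/2\}\le1$, we obtain
\[
0\le\lambda_i\le\kappa\Big(\bar\xi_i+\frac1{4p}\Big)^{p-1}\le\kappa\exp(1/2)\,\bar\xi_i^{\,p-1}\le4\kappa\,\bar\xi_i^{\,p}\le4\kappa\min\{1,\ \theta_i+2^{-p}\}.
\]
Define the operator $\mathcal L(X):=\sum_{i\in\widehat S}\lambda_i(v_i^\top Xv_i)\,v_iv_i^\top$ on symmetric matrices. It is self-adjoint and positive semidefinite. Using $(v_i^\top Xv_i)^2\le t_i\norm{Xv_i}^2$, the identity $\sum_i\theta_i\norm{Xv_i}^2=\norm X_F^2$, and \eqref{eq:const}, we get
\[
\langle X,\mathcal L(X)\rangle\le\big(4.2\kappa+4\cdot1.05^2N\kappa2^{-p}\big)\norm X_F^2\le5\kappa\norm X_F^2 .
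\]
The sum in the update equals $I-\mathcal L(E')$. Hence the new error is
\[
E^+=\big[(1-\eta)E-\eta\mathcal L(E)\big]-\eta\mathcal L(E'-E).
\]
Since $\eta=1/(6\kappa)$, the operator in brackets has its spectrum in $[0,1-\eta]$. By \eqref{eq:E},
\[
\norm{E^+}_F\le(1-\eta)\norm E_F+10\eta\kappa\norm E_F^2\le(1-\eta/2)\norm E_F .
\]
Thus \eqref{eq:E} is preserved, and at the end of the loop $\norm E_F\le1/(40N\kappa^5)$.

For the output we have $\widehat H=I-\mathcal L(E')$, so that $\dist(\widehat H,I)\le20\kappa\norm E_F\le\kappa^{-4}$. It follows that $\sum_{i\in\widehat S}\hat\theta_i\hat t_i=\tr(B^{-1}\widehat H)\le2r$. Finally, for $i\in\widehat S$, \eqref{eq:score} and the bounds $\lambda_i\le4\kappa$, $\theta_i\le1$ and $\hat t_i\le1.06$ give
\[
|\hat\theta_i\hat t_i-\theta_it_i|\le(\hat t_i\lambda_i+\theta_i)\,|\hat t_i-t_i|\le15\kappa\norm E_F .
\]
Since $\norm{A_i/z_i}\le\norm{v_i}\le\sqrt{1.05}$, formula \eqref{eq:gradhess} yields $\norm{\hat g-\nabla F(y)}\le40N\kappa\norm E_F\le\kappa^{-4}$.
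\end{proof}

\end{document}
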